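# Convergence of In-Place Modified Policy Iteration Is Undecidable Above a Sharp Discount Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams and Baird (1993) modeled an actor-critic system as a policy and a value function updated one state at a time. They gave conditions under which it converges to optimality and examples in which it cycles. This paper shows that no algorithm can separate the convergent cases from the rest, even for a very ordinary order of updates: make the policy greedy at every state, perform $m$ in-place evaluation sweeps, and repeat.

Fix $m\ge1$ and a rational discount factor $\gamma$. If $\gamma+\gamma^m\le1$, this procedure converges to optimality on every finite task from every initial value function. If $\gamma+\gamma^m>1$ and arithmetic is exact, its convergence is undecidable, even for deterministic two-action tasks started from zero values. In the same range, no computable function of the input length bounds the time that convergent runs need to find an optimal policy. Convergence from *all* initial values is $\Pi_2$-hard when ties are broken by action number. If values are rounded to a fixed, sufficiently fine grid, deciding whether the policies are eventually optimal is PSPACE-complete. The results concern full backups in a prescribed order, not sampled backups with small step sizes.

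## 1 Introduction

### 1.1 Overview

An actor-critic system (Barto, Sutton, & Anderson, 1983) adapts a policy and a value estimate together, each on the basis of the other. Williams and Baird (1993) asked when this joint adaptation succeeds. They removed sampling noise and function approximation, leaving only the effect of updating two tables state by state. They proved several sufficient conditions for convergence, found periodic counterexamples, and raised the question of convergence rates. A complete theory would say exactly when such a system converges and how long it takes.

We show that no effective theory of this kind exists. We use only policy iteration with evaluation cut off after $m$ sweeps, each sweep overwriting the value table in place. Truncation and in-place updating are both standard (Sutton & Barto, 2018, Chapter 4). For every rational $\gamma$ with $\gamma+\gamma^m>1$, this procedure in exact arithmetic can simulate any counter machine on a finite deterministic task, and it converges exactly when the machine halts. When $\gamma+\gamma^m\le1$ it always converges. The undecidable range includes every rational $\gamma>1/2$ for $m=1$, every $m\le21$ for $\gamma=0.9$, and every $m\le458$ for $\gamma=0.99$.

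The tasks themselves are easy. At a fixed discount factor, policy iteration with exact evaluation solves them in strongly polynomial time (Ye, 2011). The difficulty comes entirely from the interaction between actor and critic.

Discounting might be expected to erase any information stored in the critic. However, the actor can compare two arbitrarily close values and keep the outcome as a choice of action, and that choice is not discounted. If the compared values are replaced by well-separated ones before the next backup, a tiny difference becomes a large one. Our construction arranges for this to happen repeatedly under plain sweeps.

### 1.2 Relation to Earlier Work

With synchronous sweeps, our procedure is the modified policy iteration of Puterman and Shin (1978), which converges from any initial value function (see Canbolat & Rothblum, 2013). Williams and Baird showed that suitably interleaved local updates can cycle when $\gamma>1/2$. Bertsekas and Yu (2010) restored convergence by changing the updates. Chen (2026) found an attracting cycle for a Monte Carlo variant with nonuniform update frequencies. These results give sufficient conditions or periodic counterexamples, and they do not determine whether convergence can be tested.

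Known hardness results concern the paths of algorithms that always converge. Fearnley and Savani (2015) proved that it is PSPACE-complete to predict the switches made by policy iteration under Dantzig's rule. Balaji et al. (2019) proved that it is EXPTIME-complete to predict the choice made by value iteration at a horizon given in binary. Varonka and Watanabe (2025) showed that several reachability questions for value iteration are decidable. We know of no earlier undecidability result for the convergence of policy iteration on finite discounted tasks.

Undecidability is known for general piecewise affine maps (Koiran, Cosnard, & Garzon, 1994; Blondel et al., 2001) and for learning dynamics in games (Andrade, Frongillo, & Piliouras, 2023). From Blondel et al. we take the idea of reducing from mortality of counter machines in order to treat all initial conditions. Storing a counter as the difference of two quantities that only increase is an old device. Our clock repeats many times the effect behind Williams and Baird's counterexamples, in which the actor switches to an action just before its value falls.

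### 1.3 Organization of This Paper

Section 2 collects background. Section 3 defines the procedure, states the main theorem, and proves its convergence part. Section 4 constructs a task from a machine, and Section 5 analyzes that task. Section 6 treats limited precision and actors that examine one action at a time. Section 7 discusses what remains open.

## 2 Mathematical Preliminaries

### 2.1 Tasks and Local Operators

A *task* has states $X=\{1,\dots,N\}$, a finite set of numbered actions, expected rewards $R(x,a)$, transition probabilities $p^a_{xy}$, and discount factor $\gamma\in(0,1)$. The *lookahead* of action $a$ at state $x$ under a value function $v$ is

$$L^v(x,a)=R(x,a)+\gamma\sum_y p^a_{xy}v(y).$$

We write $v^\pi$ for the return of policy $\pi$, $v^*$ for the optimal return, and $\|\cdot\|$ for the maximum norm. The function $v^*$ is the unique solution of the Bellman equation $v(x)=\max_aL^v(x,a)$. A policy is optimal exactly when it is greedy for $v^*$.

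The *backup operator* $B_x$ replaces $v(x)$ by $L^v(x,\pi(x))$. The *improvement operator* $I_x$ replaces $\pi(x)$ by the lowest-numbered action maximizing $L^v(x,\cdot)$. A *sweep* applies $B_1,\dots,B_N$ in that order. We put

$$h_i=1+\gamma+\dots+\gamma^{i-1},\qquad h_0=0.$$

### 2.2 Two Elementary Facts

**Lemma 2.2.1 (Sweep Lemma)** *Suppose $|R(x,a)|\le\bar R$ for all $x,a$.*

*i. If $\|v\|\le\bar R/(1-\gamma)+c$ with $c\ge0$, then after a sweep along any policy $\|v\|\le\bar R/(1-\gamma)+\gamma c$.*

*ii. A sweep along an optimal policy multiplies $\|v-v^*\|$ by at most $\gamma$.*

*Proof.* In each case a backup from values satisfying the old bound gives a value satisfying the new bound, and the new bound implies the old. Every state is backed up once. □

The next fact is the equivalence of reward shaping and initialization (Ng, Harada, & Russell, 1999; Wiewiora, 2003).

**Lemma 2.2.2 (Shift Lemma)** *Given a function $\varphi$ on $X$, replace each $R(x,a)$ by $L^\varphi(x,a)-\varphi(x)$ and the initial values $v_0$ by $v_0-\varphi$. Any sequence of backup and improvement operators then produces the same policies as before, while every value function and every return is reduced by $\varphi$.*

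*Proof.* The new lookahead under $v-\varphi$ equals $L^v(x,a)-\varphi(x)$. □

Taking $\varphi=v_0$ turns any initial value function into zero.

### 2.3 Machines

A *configuration* of a machine consists of finitely many bits $e_1,e_2,\ldots\in\{-1,+1\}$ and finitely many nonnegative integer counters. In one step, a finite table reads the bits and which counters are zero. It then assigns new bits and changes each counter by $-1$, $0$, or $+1$, never decrementing zero. The machine has *halted* when $e_1=+1$, and $e_1$ then keeps this value. A machine is *mortal* if it halts from every configuration.

An ordinary counter machine takes this form if its instruction label is written in the other bits and unused labels lead to halting. This translation preserves halting and mortality.

As usual, $\Sigma_1$ is the class of recursively enumerable sets. The class $\Pi_2$ has as a complete problem the question whether a program halts on every input. We use two known results.

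**Proposition 2.3.1**

*i. There is a machine for which the set of configurations that lead to halting is $\Sigma_1$-complete (Minsky, 1967).*

*ii. Mortality of counter machines is undecidable (Blondel et al., 2001), and in fact $\Pi_2$-complete (Kurtz & Simon, 2007; see also Ben-Amram, 2013).*

## 3 Policy Iteration by In-Place Sweeps

### 3.1 The Procedure

Fix $m\ge1$. A *round* of *$m$-sweep policy iteration* applies $I_1,\dots,I_N$ and then performs $m$ sweeps. Let $\pi_t$ be the policy chosen in round $t\ge1$, and let $v_t$ be the value function at the end of that round. The resulting sequence is the *exact run* from $v_0$. It *converges to optimality* if $v_t\to v^*$ and $\pi_t$ is optimal for all large $t$.

We also allow a less precise actor. In a *$\delta$-run* the backups are exact, but $\pi_t(x)$ may be any action whose lookahead under $v_{t-1}$ is within $\delta$ of the largest. A $0$-run thus differs from the exact run only in how ties are broken.

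The following is a form of Williams and Baird's observation that there is a capture region around $v^*$.

**Lemma 3.1.1 (Capture Lemma)** *Let $\mu$ be the smallest positive value of $v^*(x)-L^{v^*}(x,a)$, with $\mu=\infty$ if there is none. A $0$-run converges to optimality if and only if $\|v_t-v^*\|<\mu/(2\gamma)$ for some $t$.*

*Proof.* Necessity is clear. If the inequality holds, every lookahead differs by less than $\mu/2$ from its value under $v^*$, so $\pi_{t+1}$ is optimal. By the Sweep Lemma the next round multiplies the distance to $v^*$ by at most $\gamma^m$, and the argument repeats. □

### 3.2 The Main Result

**Theorem 3.2.1 (Dichotomy)** *Fix $m\ge1$ and a rational $\gamma\in(0,1)$, and consider exact runs of $m$-sweep policy iteration.*

*If $\gamma+\gamma^m\le1$, the run converges to optimality for every task and every $v_0$.*

*If $\gamma+\gamma^m>1$, the following hold for deterministic tasks with two actions and rational rewards.*

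*i. The set of tasks on which the run from $v_0=0$ converges to optimality is $\Sigma_1$-complete, and hence undecidable.*

*ii. There is a single task for which the set of rational $v_0$ giving convergence to optimality is $\Sigma_1$-complete.*

*iii. The set of tasks on which the run converges to optimality from every $v_0$ is $\Pi_2$-hard. In particular, neither this set nor its complement is recursively enumerable.*

*iv. Among tasks on which the run from $v_0=0$ converges to optimality, the first round with an optimal policy is not bounded by any computable function of the length of the task's description.*

We prove the convergence statement now and the rest in Section 5.4.

### 3.3 The Convergent Range

The argument tracks only decreases in value, as in analyses of synchronous optimistic policy iteration (e.g., Tsitsiklis, 2002).

**Theorem 3.3.1** *If $\gamma+\gamma^m\le1$, every $0$-run on every task converges to optimality.*

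*Proof.* Let $v^{(s)}$ be the value function after the $s$th sweep. Put $\Delta_s=v^{(s-1)}-v^{(s)}$ and $D_s=\max\{0,\max_x\Delta_s(x)\}$. If $a$ and $a'$ are the actions used at $x$ in sweeps $s$ and $s+1$, then

$$v^{(s)}(x)=L^{v^{(s)}}(x,a)+\gamma\sum_{y\ge x}p^a_{xy}\Delta_s(y),$$

$$v^{(s+1)}(x)=L^{v^{(s)}}(x,a')-\gamma\sum_{y<x}p^{a'}_{xy}\Delta_{s+1}(y).\tag{1}$$

Either $a'=a$ or $a'$ is greedy for $v^{(s)}$. Subtracting therefore gives

$$\Delta_{s+1}(x)\le\gamma\sum_{y\ge x}p^a_{xy}\Delta_s(y)+\gamma\sum_{y<x}p^{a'}_{xy}\Delta_{s+1}(y).$$

If both sweeps belong to one round, the probabilities on the right sum to one, and induction on $x$ gives $\Delta_{s+1}(x)\le\gamma D_s$. Otherwise the same induction gives $\Delta_{s+1}(x)\le\gamma h_xD_s$. Hence

$$D_{s+m}\le\gamma^mh_ND_s,\qquad\text{where}\qquad\gamma^mh_N<\frac{\gamma^m}{1-\gamma}\le1.$$

Thus $\sum_sD_s<\infty$. The sequence $v^{(s)}(x)+\sum_{i\le s}D_i$ is nondecreasing, and it is bounded by the Sweep Lemma, so $v^{(s)}$ converges. Passing to the limit in (1) along multiples of $m$ shows that the limit satisfies the Bellman equation. The Capture Lemma completes the proof. □

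## 4 Construction of a Task That Simulates a Machine

Throughout Sections 4 and 5, $\gamma$ is rational and $\gamma+\gamma^m>1$. In particular $\gamma>1/2$. Put

$$\beta=\gamma^m,\qquad\theta=\gamma^{m+1},\qquad\rho=\gamma^2\theta^2.$$

The task has two parts. A *clock* oscillates as long as a control signal permits. A *processor*, driven by the clock, simulates the machine and stops the clock when the machine halts.

### 4.1 Networks

A *network* is a finite ordered set of *nodes*, each with one or two *options*. An option of node $x$ has a target node $y$, a reward $r$, and one of three kinds. In round $t$ every node chooses an option by comparing *bids*. Its value $x(t)$ is then the *payoff* of the chosen option.

| Kind | Restriction | Bid in round $t$ | Payoff in round $t$ |
|---|---|---|---|
| direct | $y$ precedes $x$ | $r+\gamma y(t-1)$ | $r+\gamma y(t)$ |
| short | $y$ follows $x$ | $r+\beta y(t-1)$ | same as the bid |
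| long | none | $r+\theta y(t-1)$ | same as the bid |

In a *$\delta$-run of the network*, each node chooses an option whose bid is within $\delta$ of its best bid. Rewards are zero unless stated otherwise.

A network defines a deterministic two-action task. Its nodes become states in the same order, and its first and second options become actions 1 and 2.

- A direct option pays $r$ and moves to $y$.
- A short option pays $r$ and reaches $y$ through $m-1$ new *relay* states, placed in path order immediately before $y$.
- A long option pays $r$ and reaches $y$ through $m$ new relay states, placed in path order after all the nodes.

Transitions out of relays pay zero. The two actions coincide at relays and at nodes with one option. A value function is *consistent* if each relay has $\gamma$ times the value of its successor.

**Lemma 4.1.1 (Network Lemma)** *Write $x(t)=v_t(x)$ for each node $x$.*

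*i. For $\delta\ge0$, a $\delta$-run of the task from a consistent $v_0$ is a $\delta$-run of the network.*

*ii. For $\delta>0$, the exact run from any $v_0$ is a $\delta$-run of the network from some round on. A node with two direct options takes the higher bid, and takes the first option in a tie.*

*Proof.* In sweep $s$, a backup reads $v^{(s)}$ at an earlier state and $v^{(s-1)}$ at a later one. All $m$ transitions of a short option lead to later states. The first $m$ transitions of a long option lead to later states, and its last leads to an earlier state. For $s>m$, the three kinds of backup in sweep $s$ therefore give

$$r+\gamma v^{(s)}(y),\qquad r+\beta v^{(s-m)}(y),\qquad r+\theta v^{(s-m)}(y).\tag{2}$$

Taking $s=tm$ gives the payoffs in the table for $t\ge2$.

Let $\omega_t$ be the largest difference between the values of a single node after two sweeps of round $t$. The policy is fixed during a round, so (2) and induction along the order of the nodes give $\omega_t\le\beta\omega_{t-1}$ for $t\ge2$.

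At the start of round $t$, the lookahead of a direct option equals its bid. The lookahead of a short or long option equals what its backup would give in the first sweep of that round, so it is within $\omega_{t-1}$ of its bid. Since $\omega_t\to0$, this proves (ii).

If $v_0$ is consistent, (2) holds for all $s\ge1$ on setting $v^{(s)}=v_0$ for $s\le0$. Then every $\omega_t$ is zero, which proves (i). □

A *constant node* with *nominal value* $c$ has a single long option to itself, with reward $(1-\theta)c$. Its value tends to $c$, and stays at $c$ if it starts there in a consistent value function.

### 4.2 The Clock

The clock is a ring of $K$ chains of nodes. A drop in value at the end of one chain causes a slightly larger drop at the end of the next chain one round later. The accumulated gain pays for the extra factor of $\gamma$ lost in closing the ring.

Let $n$ be the largest integer with $\beta h_n\le1$. It exists and is at least 1, because $\beta<1<\beta/(1-\gamma)$. For an even integer $K\ge6$ put

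$$c_j=1+\frac jK\Big(\frac1\gamma-1\Big)\quad(0\le j\le K),\qquad b_j=\frac{\beta c_j}{c_{j+1}}\quad(0\le j<K).$$

Each $b_j$ is less than $\beta$, and the $b_j$ tend to $\beta$ uniformly as $K\to\infty$. Fix $K$ so large that $b_jh_n<1<b_jh_{n+1}$ for all $j$. Define $g_j\in(0,1)$ and $\lambda<1$ by

$$b_j(h_n+\gamma^ng_j)=1,\qquad\lambda=\max_jb_jh_n.$$

Choose a rational $\eta>0$ so small that, for all $j$,

$$\lambda(1+\eta)<1-2\eta,\qquad3\eta<\gamma g_j,\qquad g_j<1-4\eta,\qquad\theta(\tfrac12+\eta)<\tfrac\gamma2-3\eta.\tag{3}$$

For $0\le j<K$, chain $j$ consists of nodes $x_{j,0},\dots,x_{j,n}$ in that order. The chains are placed in the order $K-1,\dots,1,0$, and chain indices are read modulo $K$. The options are as follows.

- Every node of chain $j$ has a *safe* option with target $x_{j-1,n}$. It is short if $j\ne0$ and long if $j=0$.
- For $i\ge1$, node $x_{j,i}$ has a direct *risky* option with target $x_{j,i-1}$ and reward $-c_j$.
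- Node $x_{j,0}$ has a long *control* option with target $k_j$ and reward $-c_jg_j$.

For $j\ne0$, $k_j$ is a constant node with nominal value $-\eta$. The processor supplies $k_0$.

We measure chain $j$ in units of $c_j$, writing

$$\xi_{j,i}(t)=\frac{x_{j,i}(t)}{c_j},\qquad o_j(t)=b_j\xi_{j,n}(t),\qquad\kappa_j(t)=\frac{\theta k_j(t-1)}{c_j}.$$

We call $o_j$ the *output* of chain $j$. In these units the bids in round $t$ are

$$\text{safe: }o_{j-1}(t-1),\qquad\text{risky: }-1+\gamma\xi_{j,i-1}(t-1),\qquad\text{control: }-g_j+\kappa_j(t).$$

For $j=0$ the first formula uses $c_0=1$ and $c_K=1/\gamma$. Since $c_j\ge1$, a $\delta$-run chooses within $\delta$ of the best bid in these units also.

Chain $j$ *fires* in a round if $x_{j,1},\dots,x_{j,n}$ all take their risky options. If it fires in round $t$, then

$$o_j(t)=-1+b_j\gamma^n\big(\xi_{j,0}(t)+g_j\big).\tag{4}$$

If it does not, let $i\ge1$ be the last index at which the safe option is taken. Then

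$$o_j(t)=b_j\big(-h_{n-i}+\gamma^{n-i}o_{j-1}(t-1)\big).\tag{5}$$

### 4.3 Masks and Gates

A *mask* on a node $y$, attached to chain $j$, is a node with two long options. Its *data* option has target $y$. Its *lure* option has target $x_{j,n}$ and reward $1/2$. We attach masks only to chains $K-4$ and $K-3$. A mask will pass on its data just after its chain fires, and will show a high value otherwise.

A *gate* with input nodes $y_1,y_2,y_3,y_4$ consists of:

- masks $P_1,P_2$ on $y_1,y_2$, attached to chain $K-4$;
- nodes $y_3',y_4'$, each with a single long option, to $y_3,y_4$ respectively;
- masks $P_3,P_4$ on $y_3',y_4'$, attached to chain $K-3$;
- a node $M_1$ with direct options to $P_1$ and $P_3$;
- a node $M_2$ with direct options to $P_2$ and $P_4$;
- an output node $S$ with direct options to $M_1$ (first) and $M_2$ (second).

Each $M_i$ will choose the mask that was high in the preceding round, which is the mask about to carry data. As a result, $S$ chooses by comparing $y_1$ with $y_2$, but receives a multiple of $y_3$ or $y_4$.

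### 4.4 The Processor

Fix a machine. We represent bit $e_i$ by the sign of a real variable $z_i$, and each counter by a pair of real variables $(u,w)$. A pair is *valid* if $\gamma u<u\le w$, that is, if $0<u\le w$. It then represents the integer $\nu\ge0$ for which

$$\gamma^{\nu+1}w<u\le\gamma^\nu w.$$

The counter is nonzero exactly when $\gamma w\ge u$. Replacing $u$ by $\gamma u$ increments it, and replacing $w$ by $\gamma w$ decrements a nonzero counter. Multiplying both variables by the same positive number changes neither validity nor $\nu$.

Let $z$ be the vector of all these variables, and define a map $F$ as follows. If some pair is invalid, $F$ sets every bit variable to $1/2$ and leaves the pairs unchanged. Otherwise $F$ performs one machine step, writing each new bit $e$ as $e/2$.

An *atom* is a variable, $\gamma$ times a variable, or one of the constants $0,\pm1/2$. An *expression* is an atom or a conditional

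$$\text{if }E_1\ge E_2\text{ then }E_3\text{ else }E_4,$$

where $E_1,E_2$ are atoms and $E_3,E_4$ are expressions. Write each coordinate of $F$ as an expression whose tests have the forms

$$z_i\ge0,\qquad\gamma u\ge u,\qquad w\ge u,\qquad\gamma w\ge u.$$

The leaves are $\pm1/2$ for a bit variable. For a counter variable they are that variable or $\gamma$ times it. Let $d\ge1$ bound the nesting depth of these expressions.

For an expression $E$ of depth at most $\ell$, define a node $\langle E\rangle_\ell$ recursively.

- For $\ell=0$, the node is the node of the variable, a new node with a single direct option to it, or a constant node, according to the type of the atom.
- For $\ell\ge1$, the node is the output of a new gate. If $E$ is a conditional, the inputs are $\langle E_1\rangle_{\ell-1},\dots,\langle E_4\rangle_{\ell-1}$. If $E$ is an atom, all four inputs are the same node $\langle E\rangle_{\ell-1}$.

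The node of a variable is $\langle E\rangle_d$, where $E$ is the corresponding coordinate of $F$. We write $z(t)$ for the vector of values of these nodes.

Finally, let $H$ be a mask on the node of $z_1$, attached to chain $K-4$. Choose $q\ge1$ with $3\gamma^q/(1-\gamma)\le\eta$. Add a series of $q$ nodes, each with a single direct option to the one before it and the first to $H$. The last of them is $k_0$, so that $k_0(t)=\gamma^qH(t)$.

All nodes outside the chains are called *processor nodes*. They have no short options, and their direct options form no cycle, so they can be ordered as the table requires. All rewards in the network are rational and at most 2 in absolute value.

Put

$$\tau=b_0\gamma^{n+q}\theta,\qquad\sigma=\tau\theta\rho^d/2,$$

and fix a rational $\delta>0$ such that

$$\delta\le(1-\beta)\eta,\qquad3\delta<\sigma,\qquad3\delta<\min_j\frac{b_j\gamma^n\theta\eta}{c_j},\qquad\delta<\frac{\rho^{2d}}2.\tag{6}$$

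This choice depends only on $\gamma$, $m$, and $d$.

### 4.5 Initial Values

Given a configuration $C$, define $z^0$ by $z_i=e_i\rho^d/2$ for the bits and by

$$w=\tfrac12,\qquad u=\gamma^\nu(1+\gamma)/4$$

for a counter holding $\nu$. Let $v^C$ be the consistent value function with the following node values.

- The variable nodes hold $z^0$, and each $\langle E\rangle_\ell$ with $\ell<d$ holds $\rho^\ell E(z^0)$.
- Constant nodes hold their nominal values.
- In each gate, $P_1$ and $P_2$ hold $1/2$.
- All other processor nodes hold 0.
- In odd-numbered chains all nodes hold 0.
- In even-numbered chains, $\xi_{j,0}=-g_j-\eta$ and $\xi_{j,i}=-1+\gamma\xi_{j,i-1}$ for $i\ge1$. Thus $o_j(0)=-1-b_j\gamma^n\eta$.

The task is computable from the machine, and $v^C$ is computable from the machine and $C$. Also $\|v^C\|\le2/(1-\gamma)$.

## 5 Results for the Constructed Task

In Sections 5.1–5.3, a *run* is either a $\delta$-run from some $v^C$ or the exact run from an arbitrary $v_0$. In the latter case we consider only rounds late enough for the Network Lemma to apply.

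### 5.1 Some Useful Bounds

Call round $t$ *tame* if the following hold.

(a) Every constant node is within $\eta$ of its nominal value, and $|\theta k_j(t)|\le\eta$ for all $j$.

(b) For all $j$ and $i$, $\xi_{j,i}(t)\le\delta$ and $o_j(t)\ge-1-\eta$.

(c) Every processor node has absolute value at most $\frac12+\eta$.

**Lemma 5.1.1 (Tameness)** *In any run, all sufficiently late rounds are tame. In a run from $v^C$, every round $t\ge0$ is tame.*

*Proof.* By the Sweep Lemma, eventually $\|v_t\|\le3/(1-\gamma)$. The choice of $q$ and the convergence of the constant nodes then give (a). From $v^C$ the same reasoning gives (a) in every round.

Suppose (a) holds in round $t-1$, so that $|\kappa_j(t)|\le\eta$. Put

$$U(t)=\max\{0,\max_{j,i}\xi_{j,i}(t)\},\qquad W(t)=\max\{1+\eta,\max_j(-o_j(t))\}.$$

Safe payoffs are at most $\beta U(t-1)$ and control payoffs are negative. Induction along each chain gives $U(t)\le\beta U(t-1)$.

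Both options of $x_{j,0}$ pay what they bid, so $\xi_{j,0}(t)\ge-g_j-\eta-\delta$. If chain $j$ fires, (4) and (6) give

$$o_j(t)\ge-1-\beta(\eta+\delta)\ge-1-\eta.$$

If it does not fire, (5) gives

$$o_j(t)\ge-b_jh_{n-i+1}W(t-1)\ge-\lambda W(t-1).\tag{7}$$

Hence $W(t)\le\max\{1+\eta,\lambda W(t-1)\}$. So (b) eventually holds, and it persists while (a) holds.

A lure attached to chain $j$ bids and pays

$$\tfrac12+\theta x_{j,n}(t-1)=\tfrac12+\gamma c_{j+1}o_j(t-1).\tag{8}$$

Since $\gamma c_{j+1}\le1$, condition (b) bounds this in absolute value by $\frac12+\eta$. Condition (a) gives the same bound for constant nodes. Every other processor payoff is $\theta$ times a processor value from round $t-1$, or $\gamma$ times the current value of an earlier processor node.

Let $V(t)$ be the maximum of $\frac12+\eta$ and the absolute processor values in round $t$. It follows that $V(t)\le\max\{\frac12+\eta,\theta V(t-1)\}$. So (c) eventually holds and persists.

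Finally, $v^C$ itself satisfies (a)–(c). □

**Lemma 5.1.2 (Mask Lemma)** *Let round $t$ be tame, and consider a mask attached to chain $j$.*

*i. If $o_j(t)\le-1+\eta$, the mask takes its data option in round $t+1$. We call it open.*

*ii. If $o_j(t)\ge-\eta$, it takes its lure in round $t+1$ and has value at least $\frac12-\eta$. We call it closed.*

*The value of a closed mask exceeds that of an open mask by more than $2\eta$.*

*Proof.* Since $j+1\ge K-3\ge K/2$, we have $(1+\gamma)/2\le\gamma c_{j+1}\le1$. By (8), the lure bids at most $-\gamma/2+\eta$ in case (i) and at least $\frac12-\eta$ in case (ii). By (c) and (3), the data bid has absolute value less than $\gamma/2-3\eta$. All the differences in question therefore exceed $2\eta>\delta$. □

### 5.2 Behavior of the Clock

**Lemma 5.2.1 (Firing Lemma)** *Let round $t-1$ be tame.*

*i. If chain $j$ does not fire in round $t$, then $o_j(t)>-1+2\eta$.*

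*ii. If $o_{j-1}(t-1)>-1+2\delta$, then $x_{j,1},\dots,x_{j,n}$ all take their safe options in round $t$, and $o_j(t)=b_jo_{j-1}(t-1)$.*

*iii. If chain $j$ fires in round $t$, then $o_j(t)=-1+b_j\gamma^n\kappa_j(t)$. If round $t$ is also tame, the chain does not fire in round $t+1$.*

*Proof.* Part (i) follows from (7) and (3). Part (ii) holds because every risky bid is at most $-1+\delta$.

For (iii), part (ii) shows that the safe bid is at most $-1+2\delta$. The control bid is at least $-g_j-\eta>-1+3\eta$, so $x_{j,0}$ takes its control option. The formula now follows from (4).

In the next round, the risky bid of $x_{j,1}$ is at most $-1-\gamma g_j+\eta<-1-2\eta$. Its safe bid is at least $-1-\eta$, so it takes the safe option. □

In particular, whenever chain 0 fires after a tame round,

$$o_0(t)=-1+\tau H(t-1).\tag{9}$$

Define

$$T_t=\{\,j-t\bmod K:\text{chain }j\text{ fires in round }t\,\}.$$

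Call round $t$ *in phase* if $o_j(t)\le-1+\eta$ for all $j\equiv t\pmod2$, and $o_j(t)\ge-\eta$ for all other $j$. The next lemma shows that the clock either stops or settles into this alternating pattern, whatever the initial values.

**Lemma 5.2.2 (Clock Lemma)** *If rounds $t-1$ and $t$ are tame, then $T_{t+1}\subseteq T_t$. In any run, $T_t$ is eventually equal to a fixed set $T$, which is empty, the set of all even residues, or the set of all odd residues. If $T$ is nonempty, all late rounds are in phase, after shifting the round numbers by one if necessary.*

*Proof.* By parts (i) and (ii) of the Firing Lemma, chain $j$ can fire in round $t+1$ only if chain $j-1$ fired in round $t$. This gives the inclusion, and Tameness then gives a limiting set $T$.

Consider late rounds. If $j-t\notin T$, the same two parts give $o_j(t)=b_jo_{j-1}(t-1)$. Hence the outputs of chains that do not fire tend to zero. By part (iii), the outputs of chains that fire are at most $-1+\eta$, and $T$ contains no two adjacent residues.

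Suppose $-t\in T$ with $t$ large. Then chain 0 fires in round $t$ and chain 1 fires in round $t+1$. By part (ii) and (9), $\tau H(t-1)\le2\delta$.

If chain $K-4$ did not fire in round $t-2$, then $H$ would be closed in round $t-1$. By (3) and (6) this would give

$$\tau H(t-1)\ge\tau(\tfrac12-\eta)>\tau\theta/2>\sigma>3\delta,$$

a contradiction. So chain $K-4$ fires in round $t-2$, which means $-t-2\in T$.

Thus $T$ is closed under subtracting 2. Since it has no adjacent residues, it is empty or is one parity class. The last assertion follows from the bounds on the outputs. □

**Lemma 5.2.3 (Rest Lemma)**

*i. If some chain fires in round $t$, then $\|v^*-v^{\pi_t}\|\ge1$.*

*ii. If $T$ is empty, the run converges to optimality.*

*Proof.* We first identify $v^*$. Assign 0 to chain nodes, $1/2$ to masks, $\gamma/2$ to the nodes $M_i$, and $\gamma^2/2$ to gate outputs. Give constant nodes their nominal values, and give the remaining one-option nodes and relays the values determined by their successors.

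Under this assignment, safe options bid 0 while risky and control options bid less. Lures bid $1/2$ while data options bid at most $\theta/2$. The two options of each $M_i$ and each $S$ tie. The assignment therefore satisfies the Bellman equation and equals $v^*$. A policy is optimal exactly when it takes the safe option at every chain node and the lure at every mask.

If chain $j$ fires in round $t$, the return of $\pi_t$ from $x_{j,1}$ is at most $-c_j+\gamma v^*(x_{j,0})\le-1$. This proves (i).

If $T$ is empty, the Firing Lemma shows that the nodes $x_{j,i}$ with $i\ge1$ eventually always take their safe options, and that all outputs tend to zero. Control bids are below $-2\eta$, so the nodes $x_{j,0}$ eventually do the same. By the Mask Lemma all masks are eventually closed. Thus all late policies are optimal, and the Sweep Lemma gives $v_t\to v^*$. □

### 5.3 Behavior of the Gates

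Call a gate *ready* in round $t$ if $P_1(t)>P_3(t)+2\eta$ and $P_2(t)>P_4(t)+2\eta$. All gates are ready under $v^C$. By the Mask Lemma, they are also ready in any even round whose predecessor is tame and in phase.

**Lemma 5.3.1 (Gate Lemma)** *Let $t$ be even, let rounds $t$ and $t+1$ be tame and in phase, and let a gate be ready in round $t$. In round $t+2$, the first and second options of its output $S$ bid $\gamma^2\theta y_1(t)$ and $\gamma^2\theta y_2(t)$. They pay $\rho y_3(t)$ and $\rho y_4(t)$.*

*Proof.* Since $2\gamma\eta>\delta$, readiness makes $M_1$ and $M_2$ choose $P_1$ and $P_2$ in round $t+1$. These masks are open in that round, so

$$M_1(t+1)=\gamma\theta y_1(t),\qquad M_2(t+1)=\gamma\theta y_2(t).$$

This gives the bids.

The masks $P_3$ and $P_4$ are closed in round $t+1$, so $M_1$ and $M_2$ choose them in round $t+2$. They are open in round $t+2$, and $y_i'(t+1)=\theta y_i(t)$. Hence

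$$M_1(t+2)=\gamma\theta^2y_3(t),\qquad M_2(t+2)=\gamma\theta^2y_4(t).$$

This gives the payoffs. □

### 5.4 Simulation and Undecidability

**Theorem 5.4.1 (Simulation)** *Let $\gamma$ be rational with $\gamma+\gamma^m>1$. The task constructed from a machine has the following properties.*

*i. If the machine does not halt from $C$, every $0$-run from $v^C$ satisfies $\|v^*-v^{\pi_t}\|\ge1$ for all $t\ge1$.*

*ii. If the machine halts from $C$, every $0$-run from $v^C$ converges to optimality.*

*iii. If the machine has no counters, (i) and (ii) hold for all $\delta$-runs, with $\delta$ as in (6).*

*iv. If the machine is mortal, the exact run from every $v_0$ converges to optimality.*

*Proof.* We treat (i)–(iii) together. Every round is tame. Set $z(t)=z^0$ for $t<0$.

*The processor.* We claim that for even $t$, as long as all earlier rounds have been in phase,

$$\langle E\rangle_\ell(t)=\rho^\ell E\big(z(t-2\ell)\big).\tag{10}$$

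Here $\ell<d$ if $t=0$, and $\ell\le d$ if $t\ge2$. The case $\ell=d$ reads $z(t)=\rho^dF(z(t-2d))$. It implies that $z(t)$ represents the configuration reached from $C$ in $\lceil t/(2d)\rceil$ steps, with bit variables $\pm\rho^d/2$ and with $u/w=\gamma^\nu(1+\gamma)/2$ for each counter.

For $t=0$, (10) is the definition of $v^C$. For $\ell=0$ it always holds. The step from $t$ to $t+2$ for $\ell\ge1$ is the Gate Lemma, provided each gate chooses correctly.

A gate built from an atom has equal payoffs, so its choice does not matter. In a gate built from a conditional, the two bids differ, because bit variables are nonzero, $u>0$, and $u/w$ is neither 1 nor $\gamma$. A $0$-run therefore chooses correctly. If there are no counters, the bids differ by at least

$$\gamma^2\theta\rho^{\ell-1}\cdot\rho^d/2\ge\rho^{2d}/2>\delta,$$

so every $\delta$-run chooses correctly. This proves the claim.

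*The clock.* Let $Q(t)$ be the following statement: chains $j\equiv t\pmod2$ have $o_j(t)\le-1-3\delta$, and all nodes of the other chains have value zero. Then $Q(0)$ holds by (6), and $Q(t)$ implies that round $t$ is in phase.

Assume $Q(0),\dots,Q(t-1)$. In a chain $j\not\equiv t$, the safe bid is 0 and every other bid is below $-\delta$. All its nodes therefore take the value 0.

In a chain $j\equiv t$, all risky bids equal $-1$ and the safe bid is at most $-1-3\delta$, so the chain fires. For $j\ne0$, the Firing Lemma and (6) give

$$o_j(t)=-1-b_j\gamma^n\theta\eta/c_j<-1-3\delta.$$

Chain 0 fires when $t$ is even. The mask $H$ is then open in round $t-1$, so (9) gives

$$o_0(t)=-1+\tau\theta z_1(t-2)=-1+\sigma e_1,\tag{11}$$

where $e_1$ is the halting bit represented by $z(t-2)$.

If the machine never halts, then $e_1=-1$ always, and $Q(t)$ holds for all $t$. Some chain fires in every round, so the Rest Lemma gives (i).

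If the machine halts, there is a first even $t$ at which $e_1=+1$ in (11). Then $o_0(t)>-1+2\delta$, so chain 1 does not fire in round $t+1$. The sets $T_1,T_2,\dots$ are nested, $T_1$ consists of the even residues, and one of these has now been lost. By the Clock Lemma $T$ is empty, and the Rest Lemma gives (ii). The same arguments have proved (iii).

*Arbitrary initial values.* For (iv), suppose that an exact run does not converge to optimality. By the Rest Lemma $T$ is nonempty. By the Clock Lemma we may number the rounds so that all late rounds are tame and in phase, with chain $j$ firing exactly when $j\equiv t\pmod2$.

By the Network and Gate Lemmas, each gate then evaluates its conditional exactly, including in a tie. So for large even $t$, the vector $z(t+2d)$ is $\rho^d$ times the result of evaluating the expressions for $F$ at $z(t)$, with each constant replaced by the value of its node in round $t$.

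The constant nodes tend to their nominal values. Every leaf for a bit variable is $\pm1/2$, so $|z_i(t)|\to\rho^d/2$ along even $t$. The tests $z_i\ge0$ therefore eventually have the same outcomes as they would with an exact zero. The tests and leaves for counters involve no constants.

Take a large even $t_0$ and consider the rounds $t_0,t_0+2d,t_0+4d,\dots$. If $z(t_0)$ contains an invalid pair, that pair stays invalid and the halting bit is set from then on. Otherwise these rounds simulate the machine from some configuration, and the halting bit is eventually set because the machine is mortal.

In either case $z_1(t)\to\rho^d/2$ along these rounds. As in (11),

$$o_0(t+2)=-1+\tau\theta z_1(t)\longrightarrow-1+\sigma>-1+2\delta.$$

So for large $t$ in this sequence, chain 1 does not fire in the odd round $t+3$. This is a contradiction. □

*Proof of Theorem 3.2.1.* The case $\gamma+\gamma^m\le1$ is Theorem 3.3.1, so let $\gamma+\gamma^m>1$.

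For rational data, $v^*$, $\mu$, and every $v_t$ can be computed exactly. By the Capture Lemma, the sets in (i) and (ii) belong to $\Sigma_1$.

Apply the Simulation Theorem to the machine of Proposition 2.3.1(i). The map $C\mapsto v^C$ reduces its halting set to convergence on one fixed task, which proves (ii). The Shift Lemma with $\varphi=v^C$ then gives (i).

By parts (i) and (iv) of the Simulation Theorem, a machine is mortal exactly when the run on its task converges to optimality from every $v_0$. Proposition 2.3.1(ii) gives (iii).

Finally, suppose the bound in (iv) existed. Given $C$, we could run the shifted task for that many rounds and check whether an optimal policy appears. One appears if the machine halts, and none ever appears otherwise. This would decide the halting set. □

Of the hardness arguments, only the one for part (iii) uses the particular rule for breaking ties.

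## 6 Other Results

### 6.1 Limited Precision and Noise

The counters need unbounded precision. The rest of the construction tolerates errors whose size does not depend on the number of states.

**Theorem 6.1.1** *Fix $m$ and a rational $\gamma$ with $\gamma+\gamma^m>1$. There is an $\varepsilon_0>0$ such that, for each fixed rational $\varepsilon\in(0,\varepsilon_0]$, the following problem is PSPACE-complete.*

*Given a deterministic two-action task with rational rewards, run $m$-sweep policy iteration from $v_0=0$, rounding the result of each backup down to a multiple of $\varepsilon$. Are all policies from some round on optimal?*

*The hardness reduction remains correct if each backup and each lookahead instead suffers an arbitrary error of size at most $\varepsilon_0$.*

*Proof.* Rounded values are multiples of $\varepsilon$ and are bounded by $(\max|R|+\varepsilon)/(1-\gamma)$. A round is therefore a deterministic map on a set of at most $Z$ value functions, where $\log Z$ is polynomial in the input length. After $Z$ rounds the run is on a cycle of length at most $Z$. Since $v^*$ is computable in polynomial time, we can test the policies of the next $Z$ rounds in polynomial space.

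For hardness, fix a deterministic one-tape Turing machine that never leaves its input cells and accepts a PSPACE-complete language. Such a machine exists by padding. Arrange that it accepts by entering a special state on its first cell, and that its configuration stays fixed once it stops.

For a given input, encode each cell, together with the control state if the head is there, by a fixed number of bits. Add a halting bit that is set permanently when the first cell shows acceptance. This gives a machine without counters in which each new bit depends on a bounded number of old bits.

Consequently $d$, and hence $\delta$, can be chosen independently of the input. The task and $v^C$ can be constructed in polynomial time, and the Shift Lemma moves $v^C$ to zero. The shift preserves differences between lookaheads at a state, so it preserves $\delta$-runs.

Put $\varepsilon_0=(1-\gamma)\delta/2$. Given a perturbed run with values $v$, let $\hat v$ be obtained from the same initial values by exact backups along the same policies. Induction over the backups gives

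$$\|v-\hat v\|\le\frac{\varepsilon_0}{1-\gamma}$$

at all times. Each perturbed lookahead therefore differs from the exact lookahead under $\hat v$ by at most

$$\varepsilon_0+\frac{\gamma\varepsilon_0}{1-\gamma}=\frac\delta2.$$

The policies together with $\hat v$ thus form a $\delta$-run. By part (iii) of the Simulation Theorem, they are eventually optimal if the input is accepted, and are never optimal otherwise. □

### 6.2 Actors That Examine Single Actions

Williams and Baird also studied the operator $J_{x,a}$, which sets $\pi(x)=a$ if $L^v(x,a)\ge v(x)$. In a deterministic task it needs only the sign of the temporal-difference error on one transition, so it is closer to a learning rule than $I_x$. We write $J_{x,a}B_x$ for a backup followed by this update.

**Corollary 6.2.1** *Fix a rational $\gamma\in(1/\sqrt2,1)$. Given a deterministic two-action task with rational rewards and a periodic sequence of the operators $J_{x,a}B_x$ that includes each of them, it is undecidable whether the sequence, applied in exact arithmetic, yields convergence to optimality from zero values and a given initial policy.*

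*Proof.* Since $\gamma^2>1/2$, Theorem 3.2.1(i) applies with discount factor $\gamma^2$ and $m=1$. Given a task of that kind, build a task with discount factor $\gamma$ by adding a state $\bar y$ for each state $y$. Redirect every transition into $y$ to $\bar y$, keeping its reward. Let both actions at $\bar y$ lead to $y$ with reward zero.

The lookaheads at an original state now depend only on the barred values. They equal the lookaheads of the original task under the value function $y\mapsto v(\bar y)/\gamma$. No state leads to itself, so $J_{x,a}B_x$ adopts $a$ exactly when its lookahead is at least that of the current action.

Use a period with two stages.

1. At each original state $x$, apply $J_{x,2}B_x$ and then $J_{x,1}B_x$.
2. For $x=1,\dots,N$, apply $J_{x,1}B_x$, then $J_{\bar x,1}B_{\bar x}$, then $J_{\bar x,2}B_{\bar x}$.

The first stage makes the policy greedy, with ties going to action 1, and changes no barred value. The second stage performs one in-place sweep on the function $y\mapsto v(\bar y)/\gamma$. Any policy change in the second stage occurs after the relevant backup and is overwritten by the next first stage. The barred values therefore reproduce the original exact run.

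If the new sequence converges to optimality, so does the original run, by the Capture Lemma. Conversely, suppose the original run converges. Then the barred values and all lookaheads at original states tend to their optimal values. Eventually the first stage selects only optimal actions, and an optimal action is replaced only by another optimal action. The values at the original states then converge to their optimal values as well. □

## 7 Summary and Discussion

For $m$-sweep policy iteration in exact arithmetic with a rational discount factor, there are exactly two regimes. When $\gamma+\gamma^m\le1$, it always converges. Otherwise it can simulate arbitrary computations, and its convergence is undecidable.

In the second regime, no sound system of mechanically checkable certificates can cover all the tasks on which the procedure converges from every initial value function. Nor can such a system cover all the rational instances on which a given run fails. In particular, searching for exact cycles cannot find every counterexample.

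Sufficient conditions remain useful. Williams and Baird showed that convergence is assured if the initial values nowhere exceed their lookaheads along the initial policy, and Bertsekas and Yu gave modified updates that always converge. The present results show what can happen without such a safeguard.

Two questions are left open. First, we have fixed the order of updates. We do not know whether one can decide, from a task alone, that *every* sequence using each local operator infinitely often yields convergence to optimality. Second, our backups replace the old value completely. Theorem 6.1.1 allows small bounded noise, but it does not cover an agent that learns along its own trajectory from sampled backups with decreasing step sizes. Whether convergence is decidable for such an agent is not settled here.

## A Appendix

### A.1 List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
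| $h_i$ | $1+\gamma+\dots+\gamma^{i-1}$ | 2.1 |
| $m$ | number of sweeps per round | 3.1 |
| $\beta,\theta,\rho$ | factors across a short option, a long option, and a gate | 4 |
| $K,n$ | number of chains; number of risky options per chain | 4.2 |
| $c_j,b_j,g_j$ | scale, output factor, and control offset of chain $j$ | 4.2 |
| $\xi_{j,i},o_j,\kappa_j$ | scaled node value, output, and control signal | 4.2 |
| $\eta$ | margin for clock and mask comparisons | 4.2 |
| $F,d$ | encoded machine step; its expression depth | 4.4 |
| $H$ | mask through which the processor controls the clock | 4.4 |
| $\tau,\sigma$ | effects of $H$ and of the halting bit on $o_0$ | 4.4 |
| $\delta$ | tolerance in the actor's choices | 3.1, 4.4 |
| $v^C$ | initial values for configuration $C$ | 4.5 |
| $T_t,T$ | firing pattern in round $t$; its limit | 5.2 |
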